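# Estimation and Variable Selection for Sparse Additive Models with Missing Responses under Weak Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract** We study additive models with response missing at random when the response probability is unknown, has no parametric form, and need not be bounded away from zero. It is described only by a lower bound $q$ on its quantile function. Suppose that at most $d$ of $p$ components are nonzero and that they have known smoothness $r\ge2$. Under design conditions covering well-conditioned Gaussian copulas, a logarithmic moment condition on $q$, and growth conditions on $d$ and $p$, the minimax squared error is of order $dn^{-2r/(2r+1)}+d\log p/n+\Omega$. The explicit overlap term $\Omega$ depends on neither $d$ nor $p$. Thresholding recovers the active variables when their signals exceed this rate by a diverging factor. For fixed $d\ge2$, polynomial $q$ and $\log p\asymp n^{1-\beta}$, $0<\beta<1$, we find the minimax exponent and show that not knowing the response probability can cost a power of $n$. For fixed $p$ and a well-conditioned design, we find the minimax signal strength for exact selection for every $q$ that permits consistent estimation.

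**Keywords:** Additive model, missing data, weak overlap, variable selection, minimax rate, oracle property.

## 1 Introduction

Consider the additive model
$$Y=m(X)+\varepsilon,\qquad m(x)=\mu+\sum_{l=1}^p m_l(x_l),\qquad x\in[0,1]^p. \tag{1}$$
The components have Hölder smoothness $r\ge2$ and integrate to zero. The active set $\mathcal A=\{l:m_l\ne0\}$ has at most $d$ elements. The covariates are always observed, and $\delta$ indicates whether $Y$ is observed. The response is missing at random:
$$\mathbb P(\delta=1\mid X,Y)=\pi(X). \tag{2}$$
We impose no model on $\pi$. We describe it by an *overlap profile*, a nondecreasing function $q:(0,1)\to[0,1]$ with
$$\mathbb P\{\pi(X)<t\}\le|\{u:q(u)<t\}|\quad\text{for all }t. \tag{3}$$
Every mechanism has a profile, namely the quantile function of $\pi(X)$.

Wu, Zhang and Li [1] treated this model with fixed $p$ and a fixed logistic $\pi$, for which $q$ can be taken constant. They stated that their estimators attain the squared error $n^{-2r/(2r+1)}$ of Stone [2] and delete the zero components. Their selection theorems require both $n^{r/(2r+1)}\lambda\to\infty$ and $n^{1/2}\lambda\to0$, which no tuning sequence satisfies. A condition on the joint design is also needed, as the case $X_1=X_2$ shows.

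For complete data, Raskutti, Wainwright and Yu [3] and Tan and Zhang [4] obtained optimal rates in high dimensions. Wahl [5] studied selection under random design, and Butucea and Stepanova [6] studied it in white noise. Ferrere, Gamboa and Loubes [7] recently treated unknown designs with density bounded above and below. To recover the components from the complete cases, the random-design results need the complete-case design to be well conditioned. Under (3) that design can have holes and vanishing marginal densities.

Sparse regions of the design have been studied without additive structure. Gaïffas [8] and Antoniadis, Pensky and Sapatinas [9] considered one covariate. Zamolodtchikov [10] obtained minimax rates under covariate shift. Dorn [11] obtained pointwise and uniform rates in fixed dimension when $\pi(X)$ has a polynomial lower tail. These papers already show that scarce data can slow the rate. They do not address how this loss interacts with sparsity and variable selection.

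Our answers involve the quantities
$$\rho_n=d\Big(n^{-\frac{2r}{2r+1}}+\frac{\log p}{n}\Big),\qquad b_n(u)=\min\big\{u,(nq(u))^{-\frac1{2r+1}}\big\},$$
$$\Omega_{n,k}=\Big(\int_0^1b_n(u)^{2kr}\,du\Big)^{\frac{2r+1}{2kr+1}},\qquad k=1,2. \tag{4}$$
We prove three results, all for errors with bounded conditional variance.

1. Suppose that the full design is well conditioned and weakly dependent, that $\int\log^2(1/q)$ is bounded, that $\rho_n\to0$, and that $\rho_n^{1-1/r}\log p=O(1)$. Then the minimax squared error is $\rho_n+\Omega_{n,1}$ up to constants. Weak overlap is thus paid for once, however many components are active.
2. The last growth condition cannot simply be deleted. For fixed $d\ge2$, polynomial profiles and $\log p\asymp n^{1-\beta}$, we determine the rate up to logarithms. It contains a further term, which disappears when $\pi$ and the design law are known.
3. For fixed $p$, a well-conditioned design and any profile with $\Omega_{n,1}\to0$, the minimax squared signal strength for exact selection is $\Omega_{n,2}$.

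To our knowledge these results are new. Robins and Ritov [12] showed that knowing $\pi$ matters for estimating a mean. In the second result it matters for the regression function itself.

Our estimators differ from those of [1]. They combine minimax linear weighting (Donoho [13], Hirshberg and Wager [14]) with a median-of-means tournament (Lugosi and Mendelson [15]). The analysis uses propensity trimming [16], with a separate trimming level for each basis function.

Section 2 gives the methods and theorems, Section 3 works out examples, and Section 4 records the limitations. The conditions and proofs are in the Appendix.

## 2 Methodology and Asymptotic Properties

### 2.1 Estimation

The sample consists of three independent folds, each containing $n$ copies of $(X,\delta,\delta Y)$. We write an additive function as $g=g_0+\sum_lg_l$ with $\int_0^1g_l=0$, and use the Hilbert norm
$$\|g\|^2=g_0^2/p+\sum_l\|g_l\|_2^2 .$$
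Let $\mathcal H$ be the set of functions on $[0,1]$ with zero integral and $r$-Hölder norm at most $L$. Let $\mathcal M$ consist of the additive functions with $|g_0|\le Ld$ and at most $d$ nonzero components, all in $\mathcal H$.

*Weights* on a fold are additive functions $w_1,\dots,w_n$ with $w_i=0$ whenever $\delta_i=0$. For a class $\mathcal E$ put
$$\operatorname{bias}(w,\mathcal E)=\sup_{g\in\mathcal E}\Big\|\sum_iw_ig(X_i)-g\Big\|,\qquad\Gamma(w)=(\langle w_i,w_j\rangle)_{i,j}.$$

**Fixed $p$.** On fold 1, minimize $\operatorname{bias}(w,\mathcal M)+(\operatorname{tr}\Gamma(w))^{1/2}$. Call the minimum $\hat c_1$, and set $\check m=\sum_iw_iY_i$.

**Growing $p$.** Take a minimal $n^{-r/(2r+1)}$-net of $\mathcal H$ in the supremum norm, and add $0$ to it. Let $\mathcal N$ consist of the additive functions with at most $d$ nonzero components from this net and intercept in $n^{-1}\mathbb Z\cap[-(L+2)d,(L+2)d]$.

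Form $J=\lceil C_1n\rho_n\rceil$ disjoint blocks of size $\lfloor n/J\rfloor$ from fold 1. Say that $f\in\mathcal N$ *beats* $f'\in\mathcal N$ if the block average of $\delta\{(Y-f'(X))^2-(Y-f(X))^2\}$ exceeds $C_2\rho_n$ on more than half of the blocks. Let $\mathcal C$ be the set of unbeaten elements. Choose any $\tilde m\in\mathcal C$, or $\tilde m=0$ if $\mathcal C$ is empty.

For an additive $g$, let $g^\sharp$ be the sum of the components $g_l$, $l\ge1$, with $\|g_l\|_\infty>\rho_n^{1/2}$. Define
$$\mathcal E=\{1\}\cup\{(f-\tilde m)^\sharp:f\in\mathcal C\},\qquad\mathcal Z=\Big\{z\in\mathbb R^n:\frac1n\sum_ie^{2|z_i|/\sqrt{\rho_n}}\le2\Big\}.$$
On fold 2, minimize
$$\operatorname{bias}(w,\mathcal E)+\sup_{z\in\mathcal Z}\Big\|\sum_iw_iz_i\Big\|+(\operatorname{tr}\Gamma(w))^{1/2}. \tag{5}$$
Call the minimum $\hat c$, and set
$$\hat m=\tilde m+\sum_iw_i\{Y_i-\tilde m(X_i)\}. \tag{6}$$

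### 2.2 Variable Selection

Let $\kappa_n\to\infty$, arbitrarily slowly. For growing $p$, select
$$\hat{\mathcal A}=\{l:\|\hat m_l\|_2>\kappa_n(\hat c+\rho_n^{1/2})\}.$$

For fixed $p$ we can detect weaker signals. Let $\bar m$ be a point of $\mathcal M$ nearest to $\check m$, and put $\mathcal E'=\{g-\bar m:g\in\mathcal M,\ \|g-\bar m\|^2\le\hat c_1\}$. On fold $j=2,3$, minimize
$$\operatorname{bias}(w,\mathcal E')+\|\Gamma(w)\|_F^{1/2}, \tag{7}$$
where $\|\cdot\|_F$ is the Frobenius norm. Call the minimum $\hat c_j$, and put $\check m^{(j)}=\bar m+\sum_iw_i\{Y_i-\bar m(X_i)\}$. Select
$$\check{\mathcal A}=\{l:\langle\check m_l^{(2)},\check m_l^{(3)}\rangle>\kappa_n^2(\hat c_2+\hat c_3)^2\}.$$

### 2.3 Asymptotic Properties

Conditions (A1)–(A3) of the Appendix describe the model and require the full design to be well conditioned. Condition (A4) limits the dependence among the covariates, and (A5) bounds $\int\log^2(1/q)$. The profile may depend on $n$. The upper bounds are uniform over all models that satisfy the stated conditions.

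**Theorem 1.** Suppose that (A1)–(A5) hold, $\rho_n\to0$, and
$$\rho_n^{1-1/r}\log p=O(1). \tag{8}$$
Put $R_n=\rho_n+\Omega_{n,1}$. Then $\|\hat m-m\|^2=O_p(R_n)$ and $\mathbb P(\hat{\mathcal A}\subset\mathcal A)\to1$. If also $\min_{l\in\mathcal A}\|m_l\|_2^2/(\kappa_n^2R_n)\to\infty$, then $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$, and deleting the unselected components preserves the rate.

When $p$ is polynomial in $n$, the growth conditions allow $d$ as large as $n^{2r/(2r+1)}/\log^2n$. The next theorem dispenses with (8).

**Theorem 2.** Suppose that (A1)–(A5) hold and $\rho_n\to0$.

(a) If $d$ is bounded, the conclusions of Theorem 1 hold with $R_n=\rho_n+\Omega_{n,1}+\Xi_n$, where
$$\Xi_n=\rho_n^{2r/(2r+1)}\inf_{0<u<1}\{u+\rho_n/q(u)\}.$$

(b) For any $d$, an estimator that knows $\pi$, $q$ and the law of $X$ attains squared error $O_p(\rho_n+\Omega_{n,1})$.

**Theorem 3.** Suppose that $p$ is fixed, (A1)–(A3) hold, and $\Omega_{n,1}\to0$. Then $\|\check m-m\|^2=O_p(\Omega_{n,1})$ and $\mathbb P(\check{\mathcal A}\subset\mathcal A)\to1$. If also $\min_{l\in\mathcal A}\|m_l\|_2^2/(\kappa_n^2\Omega_{n,2})\to\infty$, then $\mathbb P(\check{\mathcal A}=\mathcal A)\to1$.

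In the lower bounds, the worst case is over $m\in\mathcal M$ and over $\pi$ satisfying (3).

**Theorem 4.** Let $X$ be uniform on $[0,1]^p$, let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$, and let $\rho_n\to0$. There is $c>0$ such that the following hold for large $n$.

(a) Every estimator has squared error at least $c(\rho_n+\Omega_{n,1})$ with worst-case probability at least $c$, even if $\pi$ is known.

(b) Every selector errs with worst-case probability at least $1/4$, even if $\pi$ is known and every nonzero component satisfies $\|m_l\|_2^2\ge c\,\Omega_{n,2}$.

(c) Let $d\ge2$, $q(u)=u^{1/\gamma}$ with $0<\gamma<1/(2r)$, and $\ell=\log p/n\asymp n^{-\beta}$ with $0<\beta<1$. Every estimator that does not use $\pi$ has squared error at least
$$c\,\ell^{2r/(2r+1)}(\ell/\log n)^{\gamma/(1+\gamma)}$$
with worst-case probability at least $1/4$.

**Remark 1.** With constant $q$, Theorem 3 gives the rate and the selection property stated in [1]. The normalization $\mathbb Em_l(X_l)=0$ used there is obtained by subtracting from each estimated component its average over fold 3. This changes the squared error by a constant factor and a term $O_p(d/n)$.

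### 2.4 Tuning Parameters

The constants $C_1,C_2$ are fixed in Lemma 5 and depend only on $r,L,\sigma$ and the constant $\Lambda$ of the conditions. The procedures of Sections 2.1 and 2.2 use neither $\pi$, nor $q$, nor the law of $X$. They adapt to the overlap through the computed minima $\hat c$ and $\hat c_j$.

## 3 Examples

**Polynomial overlap.** Suppose that $\mathbb P\{\pi(X)<t\}\le Ct^\gamma$ with $C\ge1$. Then $q(u)=(u/C)^{1/\gamma}$, and (A5) holds. Splitting (4) at $u=n^{-1/(2r+1+1/\gamma)}$ gives
$$\Omega_{n,k}\asymp\begin{cases}n^{-2kr/(2kr+1)},&\gamma>2kr/(2r+1),\\ n^{-2kr/(2kr+1)}(\log n)^{(2r+1)/(2kr+1)},&\gamma=2kr/(2r+1),\\ n^{-(2r+1)/(2r+1+1/\gamma)},&\gamma<2kr/(2r+1).\end{cases}$$
For fixed $p$, selection therefore begins to deteriorate at $\gamma=4r/(2r+1)$, and estimation only at $\gamma=2r/(2r+1)$. Below the second value the two rates coincide. In that range the signal condition of Theorem 1 is also optimal, up to $\kappa_n$, whenever $\rho_n\lesssim\Omega_{n,1}$.

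**Exponentially many covariates.** Keep this profile, fix $d\ge2$, and let $\log p\asymp n^{1-\beta}$ with $0<\beta<1$.

**Corollary 1.** Under (A1)–(A4), the minimax squared error is $n^{-e}$ up to logarithmic factors, where
$$e=\min\Big\{\frac{2r}{2r+1},\ \frac{2r+1}{2r+1+1/\gamma},\ \beta,\ \beta\Big(\frac{2r}{2r+1}+\frac{\gamma}{1+\gamma}\Big)\Big\}.$$
If $\pi$ and the law of $X$ are known, the last entry is absent.

For the upper bound, use Theorem 2 when $\beta\le2r/(2r+1)$. Otherwise (8) holds and Theorem 1 applies. The lower bound is Theorem 4, since the last entry is below $\beta$ only if $\gamma<1/(2r)$. For $r=2$, $\gamma=1/9$ and $\beta=1/3$, the exponent is $1/3$ with known $\pi$ and $3/10$ with unknown $\pi$.

**The classical rate.** For fixed $p$ and a fixed profile, monotone convergence gives
$$n^{2r/(2r+1)}\Omega_{n,1}\uparrow\int_0^1q(u)^{-2r/(2r+1)}du.$$
The rate stated in [1] is therefore attainable uniformly under (3) exactly when this integral is finite. This allows $\mathbb E\{1/\pi(X)\}=\infty$.

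## 4 Concluding Remark

The search over $\mathcal N$ is exhaustive, and we claim no computational efficiency. The smoothness and an upper bound on the sparsity are assumed known. We have not determined the rate for unknown $\pi$ when $d$ grows and (8) fails. For growing $p$, our selection condition is shown to be optimal only when $R_n\lesssim\Omega_{n,2}$.

## Appendix

Let $\mathbb T=\{1,\dots,p\}\times[0,1]$. For a function $f=(f_l)$ on $\mathbb T$ and a set $B=(B_l)\subset\mathbb T$, write
$$Sf=\sum_lf_l(X_l),\qquad N_B=S1_B,\qquad\nu(B)=\mathbb EN_B,\qquad\|f\|_\nu^2=\sum_l\mathbb Ef_l(X_l)^2.$$
Let $\|g\|_P^2=\mathbb Eg(X)^2$, and fix $\Lambda\ge1$.

**(A1)** $p\ge2$, $r\ge2$, $m\in\mathcal M$, $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$.

**(A2)** The marginal densities of $X$ lie in $[\Lambda^{-1},\Lambda]$, and $\operatorname{Var}(Sf)\ge\Lambda^{-1}\sum_l\operatorname{Var}f_l(X_l)$ for all $f$.

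**(A3)** Relations (2) and (3) hold.

**(A4)** For $f\ge0$, $\mathbb E\prod_lf_l(X_l)\le\prod_l\{\mathbb Ef_l(X_l)^\Lambda\}^{1/\Lambda}$. If moreover $v=\nu(f\ne0)\le1$, then
$$\sum_{l\ne j}\mathbb Ef_l(X_l)f_j(X_j)\le\Lambda v^{1/\Lambda}\|f\|_\nu^2. \tag{9}$$

**(A5)** $\int_0^1\log^2(1/q(u))\,du\le\Lambda$.

Independent covariates satisfy (A4). Gaussian copulas satisfy (A2) and (A4) if the correlation matrix $\Theta$ has spectrum in a fixed interval $[c,C]$ with $0<c<1$. Indeed, the product inequality holds for any $\Lambda\ge C$ by [17], and (A2) follows from Hermite expansions as in [18].

To check (9) for these copulas, put $\varrho=1-c$. The off-diagonal part of the $j$th Hadamard power of $\Theta$ has norm $O(\varrho^j)$ for $j\ge1$. For $j\ge2$ this follows from its row sums. With Hermite coefficients $\hat f_{lj}$, the left side of (9) is then at most $v\|f\|_\nu^2+C'\sum_{l,j}\varrho^j\hat f_{lj}^2$. Hypercontractivity and Hölder's inequality bound the last sum by $v^{(1-\varrho)/(1+\varrho)}\|f\|_\nu^2$.

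Constants in $\lesssim$ depend on $r,L,\sigma,\Lambda$, and on $p$ or $d$ where these are bounded. By (A2), $\|g\|\lesssim\|g\|_P$ for additive $g$. By (A3), the errors remain independent and centered given all $(X_i,\delta_i)$.

We use three standard facts about Hölder balls. Their supremum-norm entropy at scale $x$ is $O(x^{-1/r})$. On an interval $I$, Taylor approximation has error $O(|I|^r)$. Finally, $\|g'\|_\infty\lesssim\|g\|_\infty^{1-1/r}$, so
$$|g|\ge\|g\|_\infty/2\ \text{ on an interval of length}\gtrsim\|g\|_\infty^{1/r}. \tag{10}$$

**Lemma 1.** Assume (A4). Let $U=Sf-\mathbb ESf$ and $v^2=\sum_l\operatorname{Var}f_l(X_l)$. Then $\mathbb EU^2\le\Lambda v^2$. If $|f_l-\mathbb Ef_l(X_l)|\le a$ for all $l$, then
$$\log\mathbb Ee^{\lambda U}\le\tfrac12\Lambda\lambda^2v^2e^{\Lambda|\lambda|a},\qquad\mathbb EU^4\lesssim v^4+a^2v^2.$$

*Proof.* The exponential bound follows from (A4) and $e^x\le1+x+x^2e^{|x|}/2$. Letting $\lambda\to0$ gives the variance bound, which extends to unbounded $f$ by truncation. For the fourth moment, take $\lambda=1/\max(a,v)$ in $\lambda^4\mathbb EU^4/24\le\mathbb E\cosh(\lambda U)-1$. ∎

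Since $N\le1+N(N-1)$ for integers $N\ge0$, (9) also gives, for any event $E$ and $\nu(B)\le1$,
$$\mathbb E(N_B1_E)\le\mathbb P(E)+\Lambda\nu(B)^{1+1/\Lambda}. \tag{11}$$

Lemmas 2 and 3 apply in two settings:

- **(F)** the assumptions of Theorem 3, with $k\in\{1,2\}$;
- **(G)** conditions (A1)–(A5), with $k=1$.

Write $\Omega=\Omega_{n,k}$ and $H=\Omega^{1/(2r+1)}$, and note that $\Omega_{n,1}\gtrsim n^{-2r/(2r+1)}$. Under (A5), $u\log^2(1/q(u))\le\Lambda$. Hence in (G) we have $q(u)\gtrsim1$ for each fixed $u$, and $\Omega\lesssim1/\log^2n$. In both settings $H\to0$.

A *cell* is a dyadic interval $I$ in one coordinate $l$, and $X\in I$ means $X_l\in I$. Put
$$\theta(h)=(hH^{k-1})^{1/k},\qquad t(h)=n^{-1}\theta(h)^{-(2r+1)},\qquad t_I=t(|I|).$$

**Lemma 2.** Fix $\epsilon\in(0,1)$. For large $n$ there is a partition $\mathcal P$ of $\mathbb T$ into cells with the following properties.

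(a) $\mathbb P(\pi<t_I\mid X\in I)\le\epsilon$ and $|I|\lesssim H$. If $k=1$, also $|I|\ge n^{-1/(2r+1)}$.

(b) In (F), $\sum_{\mathcal P}|I|^{2r+1}\lesssim\Omega$. In (G), every $\mathcal J\subset\mathcal P$ satisfies $\sum_{\mathcal J}|I|^{2r+1}\lesssim\Omega+n^{-2r/(2r+1)}\sum_{\mathcal J}|I|$.

(c) In (G), there is a constant $u_1>0$ such that, for $u\le u_1$, the cells with $t_I<2^{-(2r+1)}q(u)$ have total length $\lesssim u$.

*Proof.* Let $G(\theta)=|\{u:(nq(u))^{-1/(2r+1)}>\theta\}|$. Then
$$\mathbb P\{\pi<t(h)\}\le G(\theta(h)),\qquad G(\theta)\le\theta+|\{b_n>\theta\}|,\qquad G(H)\le2H.$$
The last bound is Markov's inequality, since $\int b_n^{2kr}=H^{2kr+1}$.

Call a cell good if it satisfies the first inequality of (a). The $p$ whole intervals are good, because $\theta(1)\ge H$. Starting from them, split a cell whenever both halves are good. A good cell has $t_I\le1$, so the process stops and the lower bound on $|I|$ holds. A final cell of length $2h$ has a half that is not good, which forces $\epsilon h/\Lambda\le G(\theta(h))$. If $h\ge H$, the right side is at most $2H$. This proves (a).

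Suppose next that $\mathbb P(\pi<t)\le u$, and let $B$ be a union of disjoint cells with $\mathbb P(\pi<t\mid X\in I)>\epsilon$. We claim that $\nu(B)\lesssim u$, provided in (G) that $u\le u_1$. We have $\epsilon\nu(B)\le\mathbb E(N_B1_{\pi<t})$, which in (F) is at most $pu$. In (G), each of these cells has measure at most $u/\epsilon$. If $\nu(B)>2u/\epsilon$, some subunion has measure $v\in[2u/\epsilon,3u/\epsilon]$. Then (11) gives $\epsilon v\le\epsilon v/2+\Lambda v^{1+1/\Lambda}$, which is false for small $u_1$.

Applying the claim to the halves that are not good proves (c). It also shows that the final cells of length $2h$ have total length $\lesssim G(\theta(h))$. The exception is the case $G(h)>u_1$ in (G), and there $h<(nq(u_1))^{-1/(2r+1)}\lesssim n^{-1/(2r+1)}$. Finally, summing over dyadic $h\lesssim H$,
$$\sum_hh^{2r}G(\theta(h))\lesssim H^{2r+1}+\int_0^1\sum_{h<b_n(u)^kH^{1-k}}h^{2r}\,du\lesssim H^{2r+1}.$$
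This proves (b). ∎

We now construct reference weights that depend on $\pi$. Since our estimators minimize (5), (7) or the criterion defining $\hat c_1$, it suffices to bound these criteria at the reference weights.

In (F) let $\mathcal J=\mathcal P$. In (G) let $\mathcal J\subset\mathcal P$ have total $\nu$-measure at most a small constant $v_1$. Let $V$ consist of the functions $\alpha+Sf$, where $\alpha\in\mathbb R$ and $f$ is a polynomial of degree less than $r$ on each cell of $\mathcal J$ and zero elsewhere. For any $f$ supported on these cells, the Cauchy–Schwarz inequality in (F) and (9) in (G) give
$$\mathbb E(|\alpha|+S|f|)^2\lesssim\alpha^2+\|f\|_\nu^2. \tag{12}$$

Choose $\nu$-orthonormal polynomials $e_s$ on each cell $I\in\mathcal J$, so that $|e_s|\lesssim|I|^{-1/2}$. Add a formal cell $I_0$ with $|I_0|=1$, with $\{X\in I_0\}$ the sure event, with the single basis function $1$, and with $t_{I_0}=q(\epsilon)$. Since $G(H)<\epsilon$, we have $(nt_{I_0})^{-1}\le\Omega$. Lemma 2(b) gives
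$$\sum_{I\in\mathcal J\cup\{I_0\}}(nt_I)^{-k}\lesssim\Omega^k. \tag{13}$$
Let $t_s$ be the level $t_I$ of the cell of $e_s$, and define, with $0/0=0$,
$$\phi_s=e_s1_{\pi\ge t_s},\qquad\xi_i=\frac{\delta_i\phi(X_i)}{n\pi(X_i)},\qquad\hat\Sigma=\sum_i\xi_i\xi_i^\top,\qquad Z(g)=\sum_i\xi_ig(X_i)-\mathbb E(\phi g).$$
Let $\mathcal H_a=\{g\in2\mathcal H:\|g\|_\infty\le a\}$, and let $Z_l(g)$ denote $Z$ applied to $x\mapsto g(x_l)$.

**Lemma 3.** For sufficiently small constants $\epsilon$ and $v_1$, the following hold.

(a) There is a linear map $W$ into $V$ with $\|Wy\|\lesssim|y|$ such that, for additive $g$,
$$\|W\mathbb E(\phi g)-g\|\lesssim\inf_{v\in V}\|g-v\|_P.$$

(b) $\mathbb E\operatorname{tr}\hat\Sigma\lesssim\sum_I(nt_I)^{-1}$ and $\mathbb E\|\hat\Sigma\|_F^2\lesssim\sum_I(nt_I)^{-2}$. In (G), for $t\le t_{I_0}$, the submatrix indexed by $\{s:t_s\ge t\}$ has expected operator norm $\lesssim(nt)^{-1}$.

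(c) For any nonempty set $\mathcal L$ of coordinates,
$$\mathbb E\max_{l\in\mathcal L}\sup_{g\in\mathcal H_a}|Z_l(g)|\lesssim a^{1-1/(2r)}(\mathbb E\operatorname{tr}\hat\Sigma)^{1/2}+a(\log|\mathcal L|\;\mathbb E\|\hat\Sigma\|_{\rm op})^{1/2}.$$
The same holds for any subvector of $Z_l$, with the corresponding submatrix.

*Proof.* (a) Write $v=\alpha+Sf\in V$, where in (F) we require $\mathbb Ef_l(X_l)=0$. By (A2) and (12), the representation is unique and $\|v\|_P^2\asymp\alpha^2+\|f\|_\nu^2$. In (G) this uses $\operatorname{Var}f_l(X_l)\ge(1-v_1)\mathbb Ef_l(X_l)^2$ and $|\mathbb ESf|\le v_1^{1/2}\|f\|_\nu$.

Let $\beta(v)$ be the coefficient vector of $v$, and put $Tv=\beta(v)^\top\phi$. By Lemma 2(a), trimming removes $O(\epsilon)$ of the squared norm of a polynomial on any cell. Thus $\|v-Tv\|_P^2\lesssim p\epsilon\|v\|_P^2$ in (F). In (G), (9) controls the cross terms and gives the bound $C(\epsilon+v_1^{1/\Lambda})\|v\|_P^2$. Choose the constants so that $\|v-Tv\|_P\le\|v\|_P/2$. Then $\mathbb E(vTv)\ge\|v\|_P^2/2$.

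The equations $\mathbb E\{(Wy)Tv\}=\beta(v)^\top y$, $v\in V$, therefore have a unique solution $Wy\in V$, and $\|Wy\|_P\lesssim|y|$. The map $g\mapsto W\mathbb E(\phi g)$ fixes $V$ and has $L_2(P)$ norm at most $3$. This proves (a).

(b) The trace bound is immediate. By (12),
$$\mathbb E\hat\Sigma\preceq C\operatorname{diag}\{(nt_s)^{-1}\},\qquad\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2\le n^{-3}\mathbb E\frac{|\phi|^4}{\pi^3}\lesssim\sum_I\frac{(nt_I)^{-2}}{nt_I|I|}.$$
The Frobenius bound follows because $nt_I|I|\ge1$. Both estimates also apply to submatrices. In (G), $\sum_I(nt_I|I|)^{-1}\lesssim1+\sum_{\mathcal J}|I|^{2r}\lesssim1$, which gives the operator bound.

(c) Symmetrize with independent standard normal variables $\zeta_i$, and condition on the data. The increments of $g\mapsto\sum_i\zeta_i\xi_ig(X_{il})$ have sub-Gaussian Euclidean norm, with scale $(\operatorname{tr}\hat\Sigma)^{1/2}\|g-g'\|_\infty$. Chaining [19, Chapter 11] bounds the expected supremum by $C(\operatorname{tr}\hat\Sigma)^{1/2}\int_0^ax^{-1/(2r)}dx$. The supremum is Lipschitz in $\zeta$ with constant $a\|\hat\Sigma\|_{\rm op}^{1/2}$. Gaussian concentration then bounds the maximum over $l$. ∎

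The reference weights are $w_i^\circ=W\xi_i$. They satisfy
$$\sum_iw_i^\circ g(X_i)-g=\{W\mathbb E(\phi g)-g\}+WZ(g), \tag{14}$$
and also $\operatorname{tr}\Gamma(w^\circ)\lesssim\operatorname{tr}\hat\Sigma$ and $\|\Gamma(w^\circ)\|_F\lesssim\|\hat\Sigma\|_F$.

The next lemma shows that the complete cases control additive functions outside a subset of $\mathbb T$ of small total measure, whatever the value of $p$. Its proof resembles expander pruning [20].

**Lemma 4.** In (G), fix $v_0\in(0,1/2)$. There are a set $B\subset\mathbb T$ with $\nu(B)\le v_0$, a constant $t_*>0$, and an event $A\subset\{\pi\ge t_*,N_B=0\}$ determined by $X$, such that
$$\mathbb E\{1_A(\alpha+Sf)^2\}\gtrsim\alpha^2+\|f\|_\nu^2$$
whenever $f$ vanishes on $B$ and every $f_l(X_l)$ is centered.

*Proof.* Let $\epsilon'$ and $u$ be small constants, chosen below. Put $t_*=q(u)$, $E=\{\pi<t_*\}$ and $v=2u/\epsilon'$. Starting from $B^0=\emptyset$, define the increasing sets
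$$B^{j+1}=\big\{(l,x):\mathbb P\big(E\cup\{X_{l'}\in B^j_{l'}\text{ for some }l'\ne l\}\mid X_l=x\big)>\epsilon'\big\}.$$
Suppose that $\nu(B^j)\le v<\nu(B^{j+1})$. Choose $B^j\subset B'\subset B^{j+1}$ with $\nu(B')=v$. By (9) and (11),
$$\epsilon'v\le\mathbb E(N_{B'}1_E)+\mathbb EN_{B'}(N_{B'}-1)\le\epsilon'v/2+2\Lambda v^{1+1/\Lambda},$$
which is false for small $u$. Hence $B=\bigcup_jB^j$ has measure at most $v$. Put $A=E^c\cap\{N_B=0\}$. Then $\mathbb P(A^c)\le u+v$, and $\mathbb P(A^c\mid X_l=x)\le\epsilon'$ for almost every $x\notin B_l$.

Normalize so that $\alpha^2+\|f\|_\nu^2=1$. By (A2), $\mathbb E(\alpha+Sf)^2\ge1/\Lambda$. For $K\ge1$, let $f'=f1_{|f|>K}$. Its support has measure at most $K^{-2}$, so (9) gives
$$\mathbb E\{1_{A^c}(Sf')^2\}\le\epsilon'+\Lambda K^{-2/\Lambda}.$$
The variable $\alpha+S(f-f')$ has mean at most $2$ in absolute value. By Lemma 1 its fourth moment is $O(K^2)$, so its second moment on $A^c$ is $O(K\sqrt{u+v})$. Choose $K$ large, then $\epsilon'$ small, then $u$ small. This makes $v\le v_0$ and $\mathbb E\{1_{A^c}(\alpha+Sf)^2\}\le1/(2\Lambda)$. ∎

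Apply Lemma 4 with $v_0=v_1/(2\Lambda^2)$. For additive $g$, put
$$\alpha_l=\mathbb E\{g_l(X_l)\mid X_l\notin B_l\},\qquad\alpha=g_0+\sum_l\alpha_l,\qquad f_l^g=(g_l-\alpha_l)1_{B_l^c}.$$
Define a seminorm by $D(g)^2=\alpha^2+\|f^g\|_\nu^2$. On $A$ we have $g=\alpha+Sf^g$. Write $\rho=\rho_n$.

Choose $m^*\in\mathcal N$ with $m_l^*=0$ for $l\notin\mathcal A$, with $\|m_l^*-m_l\|_\infty\le n^{-r/(2r+1)}$ for all $l$, and with $|\mathbb E(m^*-m)(X)|\le1/n$. By Lemma 1, $\|m^*-m\|_P^2\lesssim\rho$.

**Lemma 5.** In (G), let $\rho\to0$. For suitable $C_1,C_2$, with probability tending to one, $m^*\in\mathcal C$ and $D(f-m^*)^2\lesssim\rho$ for all $f\in\mathcal C$.

*Proof.* Since $\log|\mathcal N|\lesssim n\rho$, we can choose $C_1$ so that $|\mathcal N|e^{-0.18J}\to0$. The blocks have size $\asymp1/\rho$.

Fix $f\in\mathcal N$ and put $g=f-m^*$. On one block, let $Q$ be the average of $\delta g^2$, and let $\Delta$ be the average of $\delta\{(Y-f)^2-(Y-m^*)^2\}$. Then $Q-\Delta$ is the average of $2\delta g(\varepsilon+m-m^*)$. Apply Chebyshev's inequality conditionally to the error term, and the Cauchy–Schwarz and Markov inequalities to the other term. With probability at least $0.9$,
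$$\Delta\ge Q-C\sqrt{Q\rho}\ge Q/2-C_2\rho.$$
This defines $C_2$.

The variable $Q$ is at least the block average of $\delta1_A(\alpha+Sf^g)^2$. By Lemma 4 this average has mean $\gtrsim D(g)^2$. By Lemma 1 its variance is $\lesssim\rho\{D(g)^4+D(g)^2\}$. If $D(g)^2\ge C_3\rho$ with $C_3$ large, then $Q\gtrsim D(g)^2$ with probability at least $0.9$. Hence $\Delta>C_2\rho$ with probability at least $0.8$.

Apply Hoeffding's inequality across blocks and a union bound over $\mathcal N$. Outside an event of probability $2|\mathcal N|e^{-0.18J}$, no $f$ beats $m^*$, and $m^*$ beats every $f$ with $D(f-m^*)^2\ge C_3\rho$. ∎

**Proof of Theorem 1.** Condition on fold 1 and work on the event of Lemma 5. Let $\mathcal J$ consist of the cells of $\mathcal P$ with at least half of their length in $B$. Their total $\nu$-measure is at most $v_1$.

*Step 1: structure of the pilot errors.* Let $g=f-\tilde m$ with $f\in\mathcal C$, and put $s_l=\|g_l\|_\infty$. Then $D(g)^2\lesssim\rho$, and $g$ has at most $2d$ nonzero components, all in $2\mathcal H$.

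Each $g_l$ has a zero, so $s_l/2\le\|g_l-\alpha_l\|_\infty\le2s_l$. Apply (10) to $g_l-\alpha_l$. If at least half of the resulting interval lies in $B_l$, say that $l$ has type 1. Otherwise it has type 2. Then
$$s_l\lesssim|B_l|^r\ \text{ for type 1},\qquad\sum_{\text{type 2}}s_l^{2+1/r}\lesssim\rho. \tag{15}$$
Consequently
$$\|g^\sharp\|_\infty\lesssim\sum_l|B_l|^r+\rho^{(1-1/r)/2}\lesssim1,\qquad\sum_{s_l\le\sqrt\rho}\|g_l\|_2^2\lesssim D(g)^2+\rho\,\nu(B)\lesssim\rho. \tag{16}$$
Also $|\mathbb Eg(X)|\le|\alpha|+4L\nu(B)\lesssim1$.

For each component of $g^\sharp$, approximate $g_l-\alpha_l$ by its Taylor polynomial on the cells of $\mathcal J$ and by zero elsewhere. A polynomial of bounded degree has comparable $L_2$ norms on an interval and on any subset with at least half its length. Thus, for $I\notin\mathcal J$,
$$\int_I(g_l-\alpha_l)^2\lesssim\int_{I\setminus B_l}(g_l-\alpha_l)^2+|I|^{2r+1}.$$
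Sum over the at most $2d$ coordinates using Lemma 2(b). Absorb the mean of the remainder into the intercept and apply Lemma 1. This gives
$$\inf_{v\in V}\|g^\sharp-v\|_P^2\lesssim\rho+\Omega. \tag{17}$$

*Step 2: the bias term of (5).* By (13) and Lemma 3(b), $\mathbb E\operatorname{tr}\hat\Sigma\lesssim\Omega$. In particular $|Z(1)|=O_p(\Omega^{1/2})$.

The type 1 components contribute at most $\sum_l\sup_{\mathcal H_{C|B_l|^r}}|Z_l|$ to $|Z(g^\sharp)|$. By Lemma 3(c), this has expectation $\lesssim\Omega^{1/2}\sum_l|B_l|^{r-1/2}\lesssim\Omega^{1/2}$.

By (15), at most $C\rho a^{-2-1/r}$ components of type 2 have $s_l\in(a/2,a]$. Their total contribution is therefore at most
$$C\sum_a\rho a^{-2-1/r}\max_l\sup_{\mathcal H_a}|Z_l|,$$
where the sum is over dyadic $a\ge\sqrt\rho$. By Lemma 3(c) and (8), its expectation is
$$\lesssim\Omega^{1/2}\big\{\rho^{1/2-3/(4r)}+(\rho^{1-1/r}\log p)^{1/2}\big\}\lesssim\Omega^{1/2}.$$
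Neither bound depends on $g$. With (14) and (17), we obtain $\operatorname{bias}(w^\circ,\mathcal E)^2=O_p(\rho+\Omega)$.

*Step 3: the middle term of (5).* The inequality $x\le\log(1/\pi)+\pi e^x$ gives
$$\rho^{-1/2}\Big|\sum_i\xi_{is}z_i\Big|\le\sum_i|\xi_{is}|\log\frac1{\pi(X_i)}+\frac1n\sum_i|e_s(X_i)|e^{|z_i|/\sqrt\rho}. \tag{18}$$
Regard the two terms on the right as vectors indexed by $s$.

By (12) and duality, the mean of the first has norm $\lesssim\{\mathbb E\log^2(1/\pi)\}^{1/2}\lesssim1$. Since $t_s\ge1/n$, its total variance is $\lesssim\Omega\log^2n\lesssim1$.

For $z\in\mathcal Z$, the squared norm of the second is at most $2\|\hat G\|_{\rm op}$, where $\hat G_{ss'}=n^{-1}\sum_i|e_s(X_i)e_{s'}(X_i)|$. By (12) and Lemma 2(a),
$$\|\mathbb E\hat G\|_{\rm op}\lesssim1,\qquad\mathbb E\|\hat G-\mathbb E\hat G\|_F^2\lesssim n^{-1}\sum_I|I|^{-1}\lesssim n^{-1+2/(2r+1)}.$$
Thus the middle term of (5) is $O_p(\rho^{1/2})$ at $w^\circ$. The last term is $O_p(\Omega^{1/2})$. Therefore $\hat c^2=O_p(\rho+\Omega)$.

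*Step 4: the error of $\hat m$.* Take $g=m^*-\tilde m$, and write $m-\tilde m=g^\sharp+\alpha^*+z$ with $\alpha^*\in\mathbb R$ and $\mathbb Ez(X)=0$. Step 1 gives $|\alpha^*|\lesssim1$. The components of $z$ are bounded by $2\sqrt\rho$, and the sum of their variances is $O(\rho)$ by (16).

Lemma 1 yields $\|z\|\lesssim\sqrt\rho$ and $\mathbb Ee^{2|z(X)|/\sqrt\rho}\lesssim1$. By Markov's inequality and convexity, $(z(X_i))_i\in K\mathcal Z$ for some $K=O_p(1)$. Now
$$\hat m-m=\Big\{\sum_iw_ig^\sharp(X_i)-g^\sharp\Big\}+\alpha^*\Big(\sum_iw_i-1\Big)+\sum_iw_iz(X_i)-z+\sum_iw_i\varepsilon_i. \tag{19}$$
The weights do not depend on the responses in fold 2, so the last term has conditional second moment at most $\sigma^2\hat c^2$. Hence $\|\hat m-m\|/(\hat c+\sqrt\rho)=O_p(1)$, which proves the rate.

With probability tending to one, every component error is below the threshold $\kappa_n(\hat c+\sqrt\rho)$. Then no zero component is selected, and every component of norm above twice the threshold is selected. On $\{\hat{\mathcal A}=\mathcal A\}$, deletion only reduces the error. ∎

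**Proof of Theorem 2.** Condition (8) was used only for the type 2 components in Step 2.

(a) There are now boundedly many such components, and by (15) each lies in $\mathcal H_a$ with $a=C\rho^{r/(2r+1)}$. By (A5), the infimum in $\Xi_n$ tends to zero. It may therefore be restricted to $u\le\min(u_1,\epsilon)$. Fix such a $u$ and put $t=2^{-(2r+1)}q(u)$.

For the entries of $Z_l$ with $t_s<t$, use the bound
$$|Z_l(g)_s|\le a\Big(\sum_i|\xi_{is}|+\mathbb E|e_s|\Big),$$
which does not depend on $l$ or $g$. Here $\sum_i|\xi_{is}|$ has mean at most $\mathbb E|e_s|\lesssim|I|^{1/2}$ and variance at most $(nt_s)^{-1}$. By Lemma 2(c) and (13), the squared norm of these entries is uniformly $O_p\{a^2(u+\Omega)\}$.

For the remaining entries, Lemma 3(b) and (c) give $O_p\{\Omega+a^2\log p/(nt)\}$. Since $\log p/n\le\rho$, optimizing over $u$ shows that $\hat c^2=O_p(\rho+\Omega+\Xi_n)$. Step 4 is unchanged.

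(b) Use $w^\circ$ in (6). In (19) we then need to control $Z(g^\sharp)$ for only one function, which is independent of fold 2. By (16), $\mathbb E|Z(g^\sharp)|^2\lesssim\mathbb E\operatorname{tr}\hat\Sigma\lesssim\Omega$. The other terms are bounded as before. ∎

**Proof of Theorem 3.** In (F), Lemma 2(b) gives $\inf_{v\in V}\|g-v\|_P^2\lesssim\Omega_{n,k}$, uniformly over $\mathcal M$ and $\mathcal M-\mathcal M$.

Take $k=1$. Lemma 3, (13) and (14) give $\hat c_1^2=O_p(\Omega_{n,1})$. Given the covariates and indicators, $\|\check m-m\|^2$ has expectation $O(\hat c_1^2)$. This proves the rate. It also gives $\|\bar m-m\|=O_p(\hat c_1)$, so $m-\bar m\in\mathcal E'$ with probability tending to one.

Now take $k=2$, so that $H^{2r+1}=\Omega_{n,2}$. By (13) and Lemma 3(b), $\|\Gamma(w^\circ)\|_F=O_p(\Omega_{n,2})$. Moreover,
$$\mathbb E\operatorname{tr}\hat\Sigma\lesssim\Omega_{n,2}+\sum_{\mathcal P}(|I|H)^{r+1/2}\lesssim H^{2r}.$$
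The Cauchy–Schwarz inequality gives $\Omega_{n,1}\le H^{2r+1/2}$. Thus $\|g\|^2=O_p(H^{r+1/4})$ uniformly on $\mathcal E'$.

By (10), the components of these functions lie in $\mathcal H_a$, where
$$a^{1-1/(2r)}=O_p\big(H^{(r+1/4)(r-1/2)/(2r+1)}\big)=O_p(H^{1/2}).$$
The last step uses $r\ge2$. Their intercepts are also $O_p(H^{1/2})$. Lemma 3(c), applied conditionally on fold 1, gives $\sup_{\mathcal E'}|Z|=O_p(H^{r+1/2})$. Hence $c_*=\hat c_2+\hat c_3$ satisfies $c_*^2=O_p(\Omega_{n,2})$.

Condition on fold 1 and on all covariates and indicators, and suppose that $m-\bar m\in\mathcal E'$. Then $\check m_l^{(j)}=m_l+\beta_j+U_j$ with $\|\beta_j\|_2\le c_*$. The noise terms $U_2,U_3$ are independent and centered, and their covariance operators have Hilbert–Schmidt norm at most $\sigma^2c_*^2$. Therefore $\mathbb E\langle g,U_j\rangle^2\le\sigma^2c_*^2\|g\|_2^2$ for fixed $g$, and $\mathbb E\langle U_2,U_3\rangle^2\le\sigma^4c_*^4$. It follows that
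$$\langle\check m_l^{(2)},\check m_l^{(3)}\rangle=\|m_l\|_2^2+O_p(c_*\|m_l\|_2+c_*^2).$$
Both selection statements follow, since $p$ is fixed. ∎

**Proof of Theorem 4.** Fix a smooth nonzero function $\psi$ with zero integral and compact support in $(0,1)$. For an interval $I$ with left endpoint $x_I$, put $\psi_I(x)=|I|^r\psi((x-x_I)/|I|)$. Scale $\psi$ so that all signed sums over disjoint intervals belong to $\mathcal H$. Let $c_1$ be a small constant.

*The overlap terms in (a) and (b).* Take $\pi(x)=q(x_1)$. Put $u_j=2^{-j}$ and $b_j=b_n(u_j)$ for $j\ge1$. On $[u_j,2u_j]$ we have $b_n\le2b_j$. Hence a sufficiently long finite sum satisfies
$$\tilde H^{2kr+1}:=\sum_ju_jb_j^{2kr}\gtrsim\int b_n^{2kr}.$$
For the indices in this sum, $b_j\le\tilde H$, because $b_j\le u_j$.

Divide $[u_j/2,u_j]$ into equal intervals of length $h_j\asymp b_j^k\tilde H^{1-k}$ with $h_j\le b_j$. For independent random signs $\omega_I$, let $m=c_1\sum_I\omega_I\psi_I(x_1)$. Then
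$$\|m\|^2\asymp c_1^2\tilde H^{2r+1}\gtrsim c_1^2\Omega_{n,k},\qquad n\int q\psi_I^2\lesssim(h_j/b_j)^{2r+1}.$$

For $k=1$, changing one sign costs $O(c_1^2)$ in Kullback–Leibler divergence. As in Assouad's lemma [21], every estimator misclassifies each sign with probability at least $1/4$. The total squared norm of the misclassified bumps is at most $\|m\|^2$ and has mean at least $\|m\|^2/4$. It therefore exceeds $\|m\|^2/8$ with probability at least $1/7$. This gives the term $\Omega_{n,1}$ in (a).

For $k=2$, use Ingster's second-moment method [22] against $m=0$. For two sign vectors, the expected product of the likelihood ratios is
$$\Big\{1+\sum_I\int q\,\big(e^{c_1^2\omega_I\omega_I'\psi_I^2/\sigma^2}-1\big)\Big\}^{3n}.$$
Use $1+x\le e^x$, average over the signs, and use $\cosh x\le e^{x^2/2}$. The logarithm of the second moment is at most
$$Cc_1^4\sum_I\Big\{\Big(n\int q\psi_I^2\Big)^2+n\int q\psi_I^4\Big\}\lesssim c_1^4\sum_j\Big\{\frac{u_jb_j^{4r}}{\tilde H^{4r+1}}+u_jb_j^{2r-1}\Big\}\lesssim c_1^4.$$
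For small $c_1$ the total variation distance is at most $1/2$. This proves (b).

*The term $\rho_n$ in (a).* This is the usual argument, as in [3]. Take $\pi=1$. Bumps of width $\asymp n^{-1/(2r+1)}$ in each of $d$ coordinates give $dn^{-2r/(2r+1)}$ by the sign argument above.

The other term matters only when $\log p\ge n^{1/(2r+1)}$. Since $d\le n$, we can then form $d$ disjoint groups of at least $\sqrt p$ coordinates. In each group, independently, give one uniformly chosen coordinate the component $c_1(\log p/n)^{1/2}\psi$. Given the other choices, Fano's inequality shows that each choice is misidentified with probability at least $1/2$. At least $d/4$ are thus misidentified with probability at least $1/3$, which gives $d\log p/n$.

*Part (c).* We hide a small component in an unknown coordinate and use it to tilt the complete cases. The proof combines moment matching [23] with the soft-covering argument of [24].

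Define $h,u,t$ by
$$h^{2r+1}=c_1\ell,\qquad uq(u)=c_1\ell/\log n,\qquad t=q(u).$$
Since $\gamma<1/(2r)$, we have $t/h\to0$ and $h/u\to0$. Put $g=\psi_{[0,h]}$ and $\chi(x)=c_2h^r\psi(x/u)$, where $c_2\le1$ is chosen below. Both belong to $\mathcal H$. Fix $K$ with $nh^{r(K+1)}\to0$.

For $|y|\le\|\chi\|_\infty$, we construct a function
$$\vartheta_y(x)=1+h^{-1}1_{[0,h]}(x)\{1+P_y(g(x)/h^r)\}$$
such that $\int\vartheta_y(x)\{y+g(x)\}^j\,dx$ does not depend on $y$ for $0\le j\le K$. Here $P_y$ is a polynomial of degree at most $K$, and $P_0=0$.

After division by $h^{rj}$, these requirements are $K+1$ linear equations for $P_y$ with right side $O(c_2)$. Their matrix is the moment matrix of $\psi$ under Lebesgue measure, multiplied by a unit triangular matrix with bounded entries. The moment matrix is nonsingular because $\psi$ is continuous and nonconstant. For small $c_2$ we therefore have $|P_y|\le1$ on the range of $\psi$. Thus $1\le\vartheta_y\le3/h$ and $\int\vartheta_y=2$.

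For $\omega=\pm1$ and $l\in\{2,\dots,p\}$, let $P_{\omega,l}$ be the law of one observation when
$$m(x)=\omega\chi(x_1)+g(x_l),\qquad\pi(x)=\begin{cases}t\,\vartheta_{\omega\chi(x_1)}(x_l),&x_1\le u,\\1,&x_1>u.\end{cases}$$
For large $n$ we have $q(x_1)\le\pi(x)\le1$, so (3) holds.

The law of $O=(X_1,\delta,\delta Y)$ does not depend on $l$. Let $Q_\omega$ be the law under which $O$ has this distribution and $(X_2,\dots,X_p)$ is uniform and independent of $O$. The laws $Q_+$ and $Q_-$ differ only through Gaussian location mixtures. The mixing measures are supported in $[-Ch^r,Ch^r]$ and have equal moments through order $K$. Taylor expansion of the Gaussian density in $L_1$ gives
$$\operatorname{TV}(Q_+^{3n},Q_-^{3n})\lesssim nh^{r(K+1)}\to0.$$

Next, $\operatorname{KL}(P_{\omega,l},Q_\omega)$ is the mutual information between $X_l$ and $O$. It is bounded by the average divergence of the law of $(\delta,\delta Y)$ given $X$ from any reference law that depends only on $X_1$. Use a $N(0,\sigma^2)$ response, observed with probability $1$ if $x_1>u$ and with probability $2t$ otherwise. This gives
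$$\operatorname{KL}(P_{\omega,l},Q_\omega)\lesssim\|g\|_2^2+ut\log(3/h)\lesssim c_1\ell.$$

Let $L_l=dP_{\omega,l}^{3n}/dQ_\omega^{3n}$. The mean of $(\log L_l)_+$ under $P_{\omega,l}^{3n}$ exceeds the divergence by at most $1$. Markov's inequality gives
$$P_{\omega,l}^{3n}(L_l>\sqrt p)\le Cc_1+o(1).$$
Under $Q_\omega^{3n}$, given all the $O_i$, the variables $L_l$ are independent and have mean one. Truncating them at $\sqrt p$ and bounding the conditional variance gives
$$\mathbb E_{Q_\omega^{3n}}\Big|\frac1{p-1}\sum_lL_l-1\Big|\le2P_{\omega,2}^{3n}(L_2>\sqrt p)+\Big(\frac{\sqrt p}{p-1}\Big)^{1/2}.$$
For small $c_1$, the two mixtures $(p-1)^{-1}\sum_lP_{\pm,l}^{3n}$ are therefore within total variation distance $1/2$. Their first components are $\pm\chi$. Every estimator thus has squared error at least
$$\|\chi\|_2^2\asymp uh^{2r}\asymp\ell^{2r/(2r+1)}(\ell/\log n)^{\gamma/(1+\gamma)}$$
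with worst-case probability at least $1/4$. ∎
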